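# Exact limits of latent class analysis from aggregated multi-layer categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class analysis of multi-layer categorical data usually starts by aggregating the layers. The recommended aggregate, the debiased sum of Gram matrices, has $N^2$ entries for $N$ subjects. We determine exactly what is lost by any smaller summary. Our model has any fixed number of classes, lets subjects change class between layers, and has many weakly informative items. We find the limiting misclassification rate of the best procedure that keeps $o(N^2)$ bits, with no restriction on its form or running time. This rate is already attained with $O(N\log N)$ bits, by keeping only the subjects' class probabilities. If items are read one at a time, a linear-time filter is optimal. The debiased Gram matrices, in contrast, lose nothing. For two symmetric classes with persistence $r$, tracking is possible when the signal per layer exceeds $(1-r^2)/(1+r^2)$ with Gram matrices, $1-r^2$ with subquadratic memory between layers, and $\log r^{-2}$ with subquadratic memory between items. Below the relevant threshold, no number of layers helps.

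## 1. Introduction

When a questionnaire is given repeatedly to the same $N$ subjects, the result is a sequence of response matrices $R_1,\dots,R_L$, called layers. Qing (2024) introduced the multi-layer latent class model for such data and studied three ways of aggregating the layers before clustering. Upper bounds and simulations there favour the debiased sum of Gram matrices, a statistic taken from multi-layer network analysis (Lei and Lin, 2023). Sharp error exponents for one layer are known when the item parameters can be estimated well (Lyu and Gu, 2025).

A comparison of three aggregates leaves the basic question open: what has to be kept from a layer once it has been read? The Gram matrix is large, and one may hope that a low-rank approximation, a sketch or some nonlinear summary does as well. The question is more pressing when classes vary over time, a case that Qing (2024) lists as open. Information then expires, so a loss cannot be repaired by waiting for more layers.

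Several lines of work are related. Without memory constraints, exact limits for low-rank models are given by variational formulas (Deshpande et al., 2017; Lelarge and Miolane, 2019; Reeves, 2020; Montanari and Wu, 2022), and Ghasemian et al. (2016) predicted the threshold of the dynamic block model. Replacing a posterior by the product of its marginals after each batch is a classical approximation (Opper, 1998; Boyen and Koller, 1998). Manoel et al. (2017) analysed it by replica and state evolution methods, and our greedy recursion is the counterpart of theirs. Their analysis does not exclude better summaries. Celentano et al. (2020) proved exact optimality of message passing within the class of first-order methods. Mitliagkas et al. (2013) and Dey (2026) analysed particular streaming algorithms. Lower bounds for arbitrary algorithms with limited memory give orders of magnitude for the memory or sample size (Dagan and Shamir, 2018; Dudeja and Hsu, 2024; Price and Xun, 2024; Garg et al., 2026). We know of no earlier result that gives the exact limiting risk over all such algorithms. Our contributions are as follows.

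- **Model.** We allow an arbitrary law of class histories and treat every $S$-bit aggregation of the data.
- **Algorithms.** We give two procedures that keep $O(N\log N)$ bits. One is a linear-time filter built from debiased Gram matrices.
- **Theoretical guarantees.** One function $F$ governs the problem. Gram matrices achieve its joint maximizer over all layers. Subquadratic memory achieves its layer-by-layer maximizer and nothing better. The main new tool, Lemma 2, identifies a part of the information in a layer that no $o(N^2)$ bits can capture.

*Notation.* We write $[m]=\{1,\dots,m\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Entropy, mutual information and relative entropy are $H$, $I$ and $D$, in nats. Limits are taken as $N\to\infty$, and constants $c,C$ do not depend on $N$.

## 2. Model

Fix the numbers of classes $K$, layers $L$ and binomial trials $M$. Each layer has $J$ items. The data are generated in three steps.

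*Step (a).* The histories $z_i=(z_i(0),\dots,z_i(L))$, $i\in[N]$, are independent with a fixed law $\pi$ on $\mathcal Z=[K]^{L+1}$. Here $z_i(l)$ is the class in layer $l$. The label $z_i(0)$ is an observed initial assessment, which may be uninformative.

*Step (b).* Independently, draw i.i.d. vectors $\xi_{lj}\in\mathbb R^K$ from a fixed bounded law with mean zero and covariance $\Gamma$. For baselines $b_{lj}$, put
$$\Theta_l(j,k)=b_{lj}+\delta\,\sigma_{lj}\,\xi_{lj}(k),\qquad \sigma_{lj}^2=b_{lj}(1-b_{lj}/M),\qquad \delta=(NJ)^{-1/4}.$$

*Step (c).* Draw independently $R_l(i,j)\sim\mathrm{Binomial}\big(M,\Theta_l(j,z_i(l))/M\big)$.

The two laws and the baselines are known, and the vectors $\xi_{lj}$ are not. If $z_i(1)=\dots=z_i(L)$, this is the model of Qing (2024) with random item parameters.

**Assumption 1.** $J/N\to\infty$, $\log J=O(\log N)$, and $b_{lj}\in[c_0,M-c_0]$ for a constant $c_0>0$.

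Let $X_l(i,j)=(R_l(i,j)-b_{lj})/\sigma_{lj}$. The debiased Gram matrix $G_l$ is $\delta^2X_lX_l^\top$ with its diagonal set to zero. Given $z$, its off-diagonal entries have mean $\Gamma(z_i(l),z_{i'}(l))/N$ and variance about $1/N$. Signal and noise thus have the same spectral order, so $\delta$ is the critical scale. Fix vectors $\phi_k\in\mathbb R^d$ with $\langle\phi_k,\phi_{k'}\rangle=\Gamma(k,k')$, and let $\Omega_l=\mathbb E\,\phi_{z_1(l)}\phi_{z_1(l)}^\top$.

A **layer-wise scheme** with $S$ bits computes states $\Pi_l=f_l(\Pi_{l-1},R_l)\in\{0,1\}^S$ and outputs labels $\hat z_i$ from $\Pi_L$. An **item-wise scheme** reads the columns of $R_1,\dots,R_L$ in order and keeps $S$ bits after each column. The update maps are arbitrary. The error is
$$\mathrm{err}=\frac1N\sum_i\mathbb P\big(\hat z_i\ne z_i(L)\big).$$

Every procedure has free access to a random seed, to the labels $z_i(0)$, and to the classes of $o(N)$ *anchor* subjects chosen by the seed. Anchors fix the names of the classes. An **anchor sample of order $n$** consists of $T$ independent uniformly chosen subjects, where $T$ is uniform on $\{0,\dots,n-1\}$.

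**Remark 1.** Our lower bounds also hold for the error minimized over relabellings of the classes. Indeed, $\lceil\log N\rceil$ further random anchors identify a relabelling within $o_P(1)$ of the best one.

## 3. Algorithms

We begin with a problem about one subject. For positive semidefinite $d\times d$ matrices $\mathbf Q=(Q_1,\dots,Q_L)$, draw $\zeta\sim\pi$ and observe $\zeta(0)$ together with
$$y_l=Q_l\phi_{\zeta(l)}+Q_l^{1/2}w_l,\qquad l\in[L],\tag{1}$$
where the $w_l$ are independent standard Gaussian vectors. An observation $y$ of layer $l$ with matrix $Q$ turns a prior $\mu$ on $\mathcal Z$ into
$$\mu^{y,Q}(\zeta)\propto\mu(\zeta)\exp\big(\langle y,\phi_{\zeta(l)}\rangle-\tfrac12\phi_{\zeta(l)}^\top Q\phi_{\zeta(l)}\big).\tag{2}$$
Let $e(\mathbf Q)$ be the Bayes error for $\zeta(L)$, and let $\bar m_l$ be the posterior mean of $\phi_{\zeta(l)}$. Define
$$\Psi_l(\mathbf Q)=\mathbb E\,\bar m_l\bar m_l^\top,\qquad F(\mathbf Q)=H(\zeta\mid\zeta(0),y_1,\dots,y_L)-\frac14\sum_l\|\Omega_l-Q_l\|_F^2 .$$

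**Lemma 1.**

1. Two independent observations of the same layer, with matrices $Q$ and $Q'$, are equivalent to one with matrix $Q+Q'$.
2. Each $\Psi_l$ is bounded and Lipschitz, and $e$ is continuous.
3. We have $\nabla_{Q_l}F=\frac12(\Psi_l-Q_l)$. If $Q_l$ maximizes $F$ with the other matrices fixed, then $Q_l=\Psi_l(\mathbf Q)$.

We use three choices of $\mathbf Q$.

- $\mathcal Q_{\rm joint}$ is the set of maximizers of $F$.
- $\mathcal Q_{\rm greedy}$ is the set of sequences in which each $Q_l$ maximizes $Q\mapsto F(Q_1,\dots,Q_{l-1},Q,0,\dots,0)$.
- $\mathbf Q_{\rm flow}$ is defined successively by $Q_l=Q(1)$, where
$$\dot Q(t)=\Psi_l(Q_1,\dots,Q_{l-1},Q(t),0,\dots,0),\qquad Q(0)=0.\tag{3}$$

Both sets are nonempty and compact, because $F$ is continuous and coercive. Equation (3) has a unique solution by Lemma 1.

**Algorithm 1 (class probabilities, layer-wise).** For $l=1,\dots,L$:

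1. Obtain the current classes of a new anchor sample of order $\lceil\log^2N\rceil$.
2. Compute the conditional law $\nu_i$ of each $z_i$ given the initial labels, the anchors so far, the stored tables and $R_l$.
3. Store the table $(\nu_i)_{i\in[N]}$, rounded to precision $N^{-2}$, and discard $R_l$.

**Algorithm 2 (debiased Gram filter, item-wise).** Set $\nu_i=\pi(\cdot\mid z_i(0))$. Split each layer into $B$ consecutive batches of nearly equal size. For each batch of layer $l$:

1. Set $m_i=\sum_\zeta\nu_i(\zeta)\phi_{\zeta(l)}$ and $Q=(BN)^{-1}\sum_im_im_i^\top$.
2. While reading the items $j$ of the batch, accumulate
$$y_i=\delta^2\sum_jX_l(i,j)\sum_{i'\ne i}X_l(i',j)\,m_{i'}.$$
3. Replace $\nu_i$ by $\nu_i^{y_i,Q}$.

Both algorithms output the most probable value of $z_i(L)$ under the final table. Both keep $O(N\log N)$ bits, if Algorithm 2 works to precision $(NJ)^{-2}$. Algorithm 2 takes $O(NJL)$ arithmetic operations. Algorithm 1 computes an exact posterior, and we do not claim that it is efficient.

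## 4. Main results

Assumption 1 is in force from now on. The following lemma is the source of our memory lower bounds. It requires nothing of the law of $z$ given the past.

**Lemma 2.** Fix a layer $l$, and let $S/N+\log N\ll n\ll N$. Let $\mathcal G$ be a $\sigma$-field independent of $R_l$ given $z$. Let $\mathcal H$ be generated by $\mathcal G$, a new anchor sample of order $n$, and its classes in layer $l$. Put
$$m_i=\mathbb E[\phi_{z_i(l)}\mid\mathcal H,R_l],\qquad\hat Q=\frac1N\sum_im_im_i^\top.$$
Then every $S$-bit function $\Pi$ of $(\mathcal H,R_l)$ satisfies
$$I(z;R_l\mid\mathcal H,\Pi)\ \ge\ \frac N4\,\mathbb E\|\Omega_l-\hat Q\|_F^2-o(N).$$

The quadratic term of $F$ therefore measures information that is lost when a layer is compressed. The proof of the next theorem shows that the class probabilities capture all the rest.

**Theorem 1.**

1. *(Layer-wise schemes.)* Every layer-wise scheme with $S=o(N^2)$ has
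$$\liminf\mathrm{err}\ge\min_{\mathcal Q_{\rm greedy}}e.$$
Algorithm 1 has $\limsup\mathrm{err}\le\max_{\mathcal Q_{\rm greedy}}e$.
2. *(Item-wise schemes.)* Every item-wise scheme with $S=o(N^2)$ has
$$\liminf\mathrm{err}\ge e(\mathbf Q_{\rm flow}).$$
If $B\to\infty$ slowly enough, the error of Algorithm 2 converges to $e(\mathbf Q_{\rm flow})$.
3. *(No constraint.)* Every estimator has $\liminf\mathrm{err}\ge\min_{\mathcal Q_{\rm joint}}e$. Some estimator based on $G_1,\dots,G_L$, rounded to $O(N^2\log N)$ bits, has $\limsup\mathrm{err}\le\max_{\mathcal Q_{\rm joint}}e$. If the classes are the same in all layers, the rounded sum $\sum_lG_l$ suffices.

Part 2 is exact for all parameters. Parts 1 and 3 are exact whenever the maximizer is unique, and otherwise they bracket the answer. In the exact cases of Parts 1 and 2, raising the memory from order $N\log N$ to any $o(N^2)$ gains nothing, even with unlimited computation. Part 3 is the analogue for our model of the known variational formulas, and it serves as the benchmark.

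## 5. Two latent classes

Name the classes $\pm1$. Let $z_i(0),z_i(1),\dots$ be a symmetric Markov chain with uniform marginals, with $\mathbb E z_i(0)z_i(1)=r_0$ and $\mathbb Ez_i(l)z_i(l+1)=r$ for $l\ge1$. Suppose $\xi_{lj}(-1)=-\xi_{lj}(1)$, and call $\lambda=\Gamma(1,1)^2>0$ the signal per layer. For standard normal $w$, put $\varphi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,w)$.

**Corollary 1 (fixed classes).** Let $r=1$ and $r_0=0$.

- The optimal limiting error without constraints is $\mathbb P(w>\sqrt{\gamma^*})$, where $\gamma^*$ is the largest solution of $\gamma=\lambda L\varphi(\gamma)$. It is attained from the debiased sum of Gram matrices.
- The optimal limiting error of layer-wise schemes with $o(N^2)$ bits is $\mathbb P(w>\sqrt{\gamma_L})$. Here $\gamma_0=0$, and $\gamma_l$ is the largest solution of $\gamma=\gamma_{l-1}+\lambda\varphi(\gamma)$.

If $L\ge2$ and $\lambda L>1$, then $\gamma_L<\gamma^*$. If $\lambda\le1$, then $\gamma_L=0$.

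This gives a precise sense in which the aggregate favoured by Qing (2024) is the right one. It loses nothing. With two or more layers, every summary of $o(N^2)$ bits is strictly worse as soon as the data are informative.

**Corollary 2 (changing classes).** Let $0<r<1$ and $r_0>0$, and define $\lambda_c$ as follows.

| Procedures | $\lambda_c$ | Sufficient memory |
|---|---|---|
| unconstrained | $(1-r^2)/(1+r^2)$ | $O(N^2\log N)$ |
| layer-wise, $o(N^2)$ bits | $1-r^2$ | $O(N\log N)$ |
| item-wise, $o(N^2)$ bits | $\log r^{-2}$ | $O(N\log N)$ |

If $\lambda<\lambda_c$, then along any sequence $L=L_N\to\infty$, every procedure of that type has $\mathrm{err}\to1/2$. If $\lambda>\lambda_c$, there is $c>0$ such that, for every fixed $L$, a procedure of that type with the stated memory has $\limsup\mathrm{err}\le1/2-c$.

The three thresholds are strictly increasing. As $r\to1$, subquadratic memory costs a factor of exactly two in signal strength.

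## 6. Conclusion and future work

With many weak items, every aggregation of subquadratic size is asymptotically no better than a table of class probabilities. The debiased Gram matrices retain all the usable information. Theorem 1 computes both limits for any fixed number of classes and any law of class histories.

Three questions remain. The first is the risk with $S=cN^2$ bits. The second is the sparse case, in which the baselines tend to zero and the data themselves may fit in subquadratic memory. The third is to attain the limits without anchors and with unknown model laws. Our lower bounds already apply to that harder problem.

## Appendix A. Proofs of theoretical results

### A.1. Proof of Lemma 1

By (2), the sum of the two observations is sufficient, which gives Part 1.

Given $\zeta$, the vector $(y_l)$ is Gaussian with mean and covariance linear in $\mathbf Q$. By (2), $\bar m_l\bar m_l^\top$ is a bounded smooth function of $(y,\mathbf Q)$ with bounded derivatives. Gaussian interpolation therefore shows that $\Psi_l$ is Lipschitz. Continuity of $e$ also follows from (2).

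The I-MMSE identity (Guo et al., 2005; Payaró and Palomar, 2009) states that the gradient of the conditional entropy in $Q_l$ is $-\frac12(\Omega_l-\Psi_l)$. This gives the gradient of $F$. Since $\Psi_l\succeq0$, the direction $\Psi_l-Q_l$ is feasible, so it vanishes at a maximizer. ∎

### A.2. Auxiliary facts

Fix a layer and drop its index. Write $x_j$ for the columns of $X$, and put $a=N\delta^2=\sqrt{N/J}\to0$. Let $P_0$ be the law of $X$ when all $\xi_j=0$. Under $P_0$ the entries are independent, bounded and standardized.

Let $\Phi$ be the $N\times d$ matrix with rows $\phi_{z_i(l)}$. For configurations $z^1,z^2,\dots$, put
$$\Gamma^{st}_{ii'}=\Gamma(z^s_i(l),z^t_{i'}(l)),\qquad g_{st}(x)=\delta^2\sum_{i'<i}\Gamma^{st}_{ii'}x(i)x(i'),\qquad \mathsf R_{st}=\frac1N(\Phi^s)^\top\Phi^t.$$
The error terms in (F1) and (F2) are uniform over columns, configurations and conditioning.

**(F1) One column.** Let $\Lambda_s$ be the density of a column given $z=z^s$, relative to $P_0$. For each fixed $q$, in $L^q(P_0)$,
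$$\Lambda_s=1+g_{ss}+o(a),\qquad g_{st}=O(a),\qquad1/\Lambda_s=O(1).\tag{4}$$

To see this, condition on the item's vector $\xi$. Write $\xi_i=\xi(z_i^s(l))$ and $A=\delta\sum_i\xi_ix(i)$. The binomial laws form an exponential family, so the log likelihood ratio is $A-\frac12\delta^2\sum_i\xi_i^2$ plus a remainder of sub-Gaussian norm $O(\sqrt N\delta^2+N\delta^3)=o(a)$. The sub-Gaussian norm of $A$ is $O(\sqrt a)$. The likelihood ratio is therefore
$$1+A+\tfrac12\Big(A^2-\delta^2\sum_i\xi_i^2\Big)+o(a).$$
The diagonal term $\delta^2\sum_i\xi_i^2(x(i)^2-1)$ is $o(a)$. Averaging over $\xi$ gives the first claim. By the Hanson–Wright inequality, $g_{st}/a$ is uniformly sub-exponential, which gives the second. Jensen's inequality in $\xi$ gives the third.

**(F2) Weak observations.** For $u\ge-1$ we have $|(1+u)\log(1+u)-u-u^2/2|\le C|u|^3$. Suppose an observation has densities $\Lambda_s=1+O(a)$ in $L^3$ and is independent of a $\sigma$-field $\mathcal K$ given $z$. Its information about $z$ given $\mathcal K$ is then
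$$\tfrac12\mathbb E\big[\mathbb E_0\Lambda_1^2-\mathbb E_0\Lambda_1\Lambda_2\big]+O(a^3),$$
where $z^1,z^2$ are independent draws from the posterior given $\mathcal K$.

Apply this to a column $x$, and to a collection $Y$ of observations (1), one per subject, with matrix $Q/J$. For bounded $\mathcal K$-measurable $Q$ we obtain
$$\begin{aligned}I(z;x\mid\mathcal K)&=\tfrac{a^2}4\mathbb E\big[\|\mathsf R_{11}\|_F^2-\|\mathsf R_{12}\|_F^2\big]+o(a^2),\\ I(z;Y\mid\mathcal K)&=\tfrac{a^2}2\mathbb E\langle Q,\mathsf R_{11}-\mathsf R_{12}\rangle+o(a^2).\end{aligned}\tag{5}$$
By the law of large numbers, $\mathsf R_{11}\to\Omega$ in $L^2$.

**(F3) Anchors.** This is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Let $\mathsf A$ be an anchor sample of order $n$ with its classes, its indices being drawn independently of $(z,U,V)$. The chain rule along the sample gives
$$\frac1N\sum_iI(U;z_i(l)\mid V,\mathsf A)\le\frac{I(U;z\mid V)}n.\tag{6}$$
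Take $U=z_{i'}(l)$, average over $i'$ and use Pinsker's inequality. Given $(V,\mathsf A)$, the joint law of the classes of a random pair is then within $O(n^{-1/2})$ of the product of its marginals, in expected total variation. Let $m$ and $\mathrm{Cov}$ be the conditional mean and the $Nd\times Nd$ conditional covariance of $\Phi$. The same bound gives
$$\mathbb E\|\mathrm{Cov}\|_F^2\le CN^2/n,\qquad\text{and hence}\qquad\frac1N(m^\top\Phi-m^\top m)\to0\ \text{ in }L^2.\tag{7}$$

**(F4) Uniform bounds.** For each $\varepsilon>0$ there is $\kappa$ such that, with probability $1-e^{-cJ}$ for large $N$, every unit vector $v$ satisfies
$$\Big|\frac1J\sum_j\langle v,x_j\rangle^2-1\Big|\le\varepsilon,\qquad\frac1J\sum_j\langle v,x_j\rangle^2\,\mathbf 1\{|\langle v,x_j\rangle|>2\kappa\}\le\varepsilon.\tag{8}$$

Indeed, given $z$, the columns are independent and uniformly sub-Gaussian, and their second moment matrices are within $o(1)$ of the identity. The first bound follows from Bernstein's inequality on a net of size $e^{O(N)}$, since $J/N\to\infty$. For the second, use $u^2\mathbf 1\{|u|>2\kappa\}\le4(|u|-\kappa)_+^2$ and argue in the same way. The passage from the net is valid because $v\mapsto(\sum_j(|\langle v,x_j\rangle|-\kappa)_+^2)^{1/2}$ is $\|X\|$-Lipschitz.

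**(F5) Two rows.** Let $\mathcal I$ be a pair of subjects, and let $\mathcal J$ be a fixed set of columns with $|\mathcal J|/J\to t>0$. Condition on $z$, on $\xi$, on the rows outside $\mathcal I$, and on any further variables that are independent of the rows in $\mathcal I$ given these. Let $v$ be an $N\times d$ matrix with bounded rows $v_i$, determined by the conditioning. For $i\in\mathcal I$ put
$$y_i=\sum_{j\in\mathcal J}x_j(i)\beta_j,\qquad\beta_j=\delta^2\sum_{i'\notin\mathcal I}x_j(i')v_{i'}.$$
Then the conditional law of $(y_i)_{i\in\mathcal I}$ is within $o_P(1)$, in bounded Lipschitz distance, of
$$\bigotimes_{i\in\mathcal I}\mathcal N\Big(\frac tNv^\top\Phi\,\phi_{z_i(l)},\ \frac tNv^\top v\Big).$$

The summands are independent and $O(a)$, so Lindeberg's theorem applies. Each $x_j(i)$ has variance $1+O(\delta)$. By (8) for the columns in $\mathcal J$, $\sum_j\beta_j\beta_j^\top=tv^\top v/N+o_P(1)$. The mean of $y_i$ is $\delta\sum_j\xi_j(z_i(l))\beta_j$. For each class $k$, a variance computation gives
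$$\Big\|\sum_{j\in\mathcal J}\xi_j(k)x_j-|\mathcal J|\,\delta\,\Phi\phi_k\Big\|=O_P(\sqrt{NJ}).$$
This error contributes $O_P(\delta^3N\sqrt J)=O_P(\sqrt a)$ to the mean. The main term is as stated because $\delta^4J=1/N$.

### A.3. Proof of Lemma 2

The idea is that many posterior samples together reveal far more than $S$ bits about $X$. Most of what each sample reveals must therefore be missing from $\Pi$.

Let $\nu_i$ be the law of $z_i$ given $(\mathcal H,X)$, and let $\tilde\nu$ be this table rounded to precision $N^{-2}$. Adding $\tilde\nu$ to $\Pi$ can only decrease $I(z;X\mid\mathcal H,\Pi)$. We may thus assume that $\Pi$ contains $\tilde\nu$ and has $S'=S+O(N\log N)$ bits. Let $\tilde m$ be the matrix of means computed from $\tilde\nu$. Choose an integer $p$ with $S'/N\ll p\ll n$, and write $\Delta=\mathbb E\|\Omega-\hat Q\|_F^2$.

Draw $z^1,\dots,z^p$ independently from the posterior given $(\mathcal H,X)$, and set
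$$W^s=\Phi^s-\tilde m,\qquad\Sigma=\sum_{s\le p}W^s(W^s)^\top,\qquad\eta_{ij}=\delta^2\sum_{i'<i}\Sigma_{ii'}x_j(i').$$
Let $\psi_j$ be the log moment generating function of an entry of column $j$ under $P_0$. For fixed $\Sigma$, the function $\exp\sum_{i,j}(\eta_{ij}x_j(i)-\psi_j(\eta_{ij}))$ is a probability density relative to $P_0$. This is seen by integrating the rows from last to first. By nonnegativity of relative entropy and the chain rule,
$$\begin{aligned}\mathbb E\sum_{i,j}\big(\eta_{ij}x_j(i)-\psi_j(\eta_{ij})\big)&\le\mathbb E\,D(P_{X\mid\mathcal H,\Pi,z^1,\dots,z^p}\|P_0)\\&=\mathbb E\,D(P_{X\mid\mathcal H}\|P_0)+I(X;\Pi\mid\mathcal H)+I(X;z^1,\dots,z^p\mid\mathcal H,\Pi)\\&\le CN+S'+p\,I(X;z\mid\mathcal H,\Pi).\end{aligned}\tag{9}$$
The first term is at most $CJa^2=CN$ by convexity and (4). The bound on the last term holds because the $z^s$ are conditionally independent given $(\mathcal H,X)$, and each has the same joint law with $(\mathcal H,X)$ as $z$. It remains to evaluate the left side.

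*The linear term.* Write $\langle\cdot\rangle$ for averages over independent draws from the posterior given $(\mathcal H,X)$, and $\langle\cdot\rangle_j$ for the same with column $j$ withheld. Up to a rounding error $o(pN)$,
$$\mathbb E\sum_{i,j}\eta_{ij}x_j(i)=p\sum_j\mathbb E\langle g_{11}(x_j)-g_{12}(x_j)\rangle.$$
By Bayes' rule, (4) and $\mathbb E_0g_{st}=0$, the $j$th summand equals
$$\mathbb E\,\mathbb E_0\frac{\langle(g_{11}-g_{12})\Lambda_1\Lambda_2\rangle_j}{\langle\Lambda_3\rangle_j}=\delta^4\sum_{i'<i}\mathbb E\big\langle(\Gamma^{11}_{ii'}-\Gamma^{12}_{ii'})(\Gamma^{11}_{ii'}+\Gamma^{22}_{ii'}-\Gamma^{33}_{ii'})\big\rangle_j+o(a^2).$$
By (4), the two posteriors differ by $O(a)$ in expected total variation, so we may replace $\langle\cdot\rangle_j$ by $\langle\cdot\rangle$. By (F3), we may then treat subjects $i$ and $i'$ as independent. Each replacement costs $o(a^2)$.

Put $A_i=\langle\phi_{z_i(l)}\phi_{z_i(l)}^\top\rangle$ and $B_i=m_im_i^\top$. Under independence the bracket equals
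$$\mathrm{tr}(A_iA_{i'}-A_iB_{i'}-B_iA_{i'}+B_iB_{i'})=\mathrm{tr}\big((A_i-B_i)(A_{i'}-B_{i'})\big).$$
Since $N^{-1}\sum_iA_i\to\Omega$ in $L^2$ and $J\delta^4N^2=N$,
$$\mathbb E\sum_{i,j}\eta_{ij}x_j(i)=pN\big(\Delta/2+o(1)\big).\tag{10}$$

*The term containing $\psi_j$.* Let $W=[W^1,\dots,W^p]$, with rows $\mathbf w_i$. Write $W^\top W=E+O$, where $E$ consists of the $d\times d$ diagonal blocks. By (7), $(W^s)^\top W^s/N-(\Omega-\hat Q)\to0$ in $L^2$. For $s\ne t$, conditional independence and (7) give
$$\mathbb E\|(W^s)^\top W^t\|_F^2=\mathbb E\|\langle W^1(W^1)^\top\rangle\|_F^2\le CN^2/n.$$
As $p\ll n$, it follows that
$$\mathbb E\|O\|_F^2=o(pN^2),\qquad\mathbb E\|\Sigma\|_F^2=pN^2(\Delta+o(1)).\tag{11}$$

Row $i$ of $\Sigma$ has squared norm $\mathbf w_i^\top(E+O)\mathbf w_i$, and $\mathbf w_i^\top E\mathbf w_i\le C_1pN$. Call the row large if its squared norm exceeds $2C_1pN$. With $|O|=(O^2)^{1/2}$, the large rows have total squared norm at most
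$$2\sum_i\mathbf w_i^\top|O|\mathbf w_i\le2\|O\|_F\|\Sigma\|_F.$$
By (11), the expectation of this bound is $o(pN^2)$.

Write $\eta_{ij}=\langle\alpha_i,x_j\rangle$, so that $J\sum_i\|\alpha_i\|^2\le\|\Sigma\|_F^2/(2N)$. If row $i$ is not large, then $\|\alpha_i\|^2\le2C_1p/J\to0$. Uniformly in $j$, we have $\psi_j(u)\le Cu^2$ for all $u$, and $\psi_j(u)\sim u^2/2$ as $u\to0$. On the event (8), $\sum_j\psi_j(\eta_{ij})$ is therefore at most $(\frac12+C\varepsilon)J\|\alpha_i\|^2$ for rows that are not large, and at most $CJ\|\alpha_i\|^2$ for large rows. The complement of (8) contributes at most $Cp^2N^2e^{-cJ}=o(1)$. Since $\varepsilon$ is arbitrary, (11) gives
$$\mathbb E\sum_{i,j}\psi_j(\eta_{ij})\le pN\big(\Delta/4+o(1)\big).$$
Insert this and (10) in (9), and divide by $p$. ∎

### A.4. The effect of one layer

For a $\sigma$-field $\mathcal G$, let $\mathcal L(\mathcal G)$ be the empirical distribution of the $N$ conditional laws $\mathbb P(z_i\in\cdot\mid\mathcal G)$. Define the total correlation
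$$\mathrm{TC}(\mathcal G)=\sum_iH(z_i\mid\mathcal G)-H(z\mid\mathcal G)\ge0.$$

Given a distribution $\mathcal L$ of priors on $\mathcal Z$ and a matrix $Q$, draw $\mu\sim\mathcal L$, then $\zeta\sim\mu$, then $y$ as in (1). Call $(\mu,\zeta,y)$ an *$(\mathcal L,Q)$-triple*, and let $T_Q\mathcal L$ be the law of $\mu^{y,Q}$. Put
$$h(\mathcal L)=\int H(\mu)\,d\mathcal L(\mu),\qquad F_{\mathcal L}(Q)=h(T_Q\mathcal L)-\tfrac14\|\Omega-Q\|_F^2.$$
These objects are jointly continuous for the weak topology. The maximizers of $F_{\mathcal L}$ lie in a compact set that does not depend on $\mathcal L$.

**Lemma 3.** In the setting of Lemma 2, let $\mathcal L=\mathcal L(\mathcal G)$ and $\mathcal G_+=\sigma(\mathcal H,\Pi,\tilde\nu)$. If $\mathrm{TC}(\mathcal G)=o(N)$, then:

1. $\mathrm{TC}(\mathcal G_+)=o(N)$.
2. $\max F_{\mathcal L}-F_{\mathcal L}(\hat Q)\to0$ in probability.
3. The bounded Lipschitz distance between $\mathcal L(\mathcal G_+)$ and $T_{\hat Q}\mathcal L$ tends to zero in probability.

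*Proof. Step 1: a lower bound on the entropy.* We use Guerra's interpolation (Guerra, 2003; Krzakala et al., 2016). Let $Q$ be a $\mathcal G$-measurable maximizer of $F_{\mathcal L}$. Let $Y_1,\dots,Y_J$ be conditionally independent copies of the collection $Y$ in (F2). Put
$$f_j=I(z;x_1,\dots,x_j,Y_{j+1},\dots,Y_J\mid\mathcal G).$$
The Gaussian observations act on the subjects separately, so $f_0\le N\,\mathbb E[h(\mathcal L)-h(T_Q\mathcal L)]$. Apply (5), conditioning on $\mathcal G$ and on the observations shared by $f_{j-1}$ and $f_j$. This gives
$$f_j-f_{j-1}=\tfrac{a^2}4\mathbb E\big[\|\mathsf R_{11}-Q\|_F^2-\|\mathsf R_{12}-Q\|_F^2\big]+o(a^2)\le\tfrac{a^2}4\mathbb E\|\Omega-Q\|_F^2+o(a^2).$$
Sum over $j$. By hypothesis $H(z\mid\mathcal G)=N\,\mathbb Eh(\mathcal L)-o(N)$, and the anchors carry $o(N)$ nats. Hence
$$H(z\mid\mathcal H,X)\ge N\,\mathbb E\max F_{\mathcal L}-o(N).\tag{12}$$

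*Step 2: withholding two rows.* Let $\mathcal I=(i_1,i_2)$ be an independent uniform pair of distinct subjects. Let $X^-$ consist of the other rows, and let $m^-=\mathbb E[\Phi\mid\mathcal H,\mathcal I,X^-]$. We claim that
$$\mathbb E\|m-m^-\|_F^2=o(N).\tag{13}$$

Given $z$ and $X^-$, the two withheld entries of column $j$ have density
$$1+\delta\sum_{i\in\mathcal I}\bar\xi_j(z_i(l))\,x_j(i)+O(\delta^2)$$
relative to $P_0$, where $\bar\xi_j$ is the conditional mean of $\xi_j$. Since $\xi_j$ is bounded and centred, Pinsker's inequality gives $\mathbb E\|\bar\xi_j\|^2\le C\,I(\xi_j;x_j\mid z)\le CN\delta^2$. Bounding relative entropy by $\chi^2$ in each column, we find that the withheld rows carry at most $CJN\delta^4=C$ nats about $z$, given $(\mathcal H,\mathcal I,X^-)$.

Now consider $u(z)=\langle m-m^-,\Phi-m^-\rangle/N$, which is bounded. Under the posterior without the two rows it has mean zero, and by (7) its expected variance is $o(1)$. Under the full posterior its mean is $\|m-m^-\|_F^2/N$. For each fixed $t>0$, the Donsker–Varadhan inequality yields $t\,\mathbb E\|m-m^-\|_F^2/N\le C+o(1)$. This proves (13).

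*Step 3: comparison with one subject.* Let $\mu_i=\mathbb P(z_i\in\cdot\mid\mathcal G)$. The expected divergence of the law of $z$ given $\mathcal G$ from $\bigotimes_i\mu_i$ is $\mathrm{TC}(\mathcal G)=o(N)$. By the Hoeffding and Donsker–Varadhan inequalities, the empirical law of $(\mu_i,z_i)$ is therefore within $o_P(1)$ of $\mathcal L(d\mu)\mu(\zeta)$.

Define $y_{i_1},y_{i_2}$ by (F5), using all columns and $v=m^-$. By (7) and (13), both $v^\top v/N$ and $v^\top\Phi/N$ equal $\hat Q+o_P(1)$. Apply (F5), and then average over $\mathcal I$. For bounded continuous test functions, and jointly with $(\mathcal L,\hat Q)$, we obtain:

(∗) The triples $(\mu_i,z_i,y_i)$, $i\in\mathcal I$, are asymptotically two conditionally independent $(\mathcal L,\hat Q)$-triples.

Let $\hat\nu_i=\mu_i^{y_i,\hat Q}$ and $\hat\nu_i^\varepsilon=(1-\varepsilon)\hat\nu_i+\varepsilon/|\mathcal Z|$. These are functions of $(\mathcal H,X,\mathcal I)$. By (∗),
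$$\begin{aligned}\frac1N\sum_i\mathbb EH(\nu_i)+\mathbb ED(\nu_{i_1}\|\hat\nu^\varepsilon_{i_1})&=-\mathbb E\log\hat\nu^\varepsilon_{i_1}(z_{i_1})\\&\le\mathbb Eh(T_{\hat Q}\mathcal L)-\log(1-\varepsilon)+o(1).\end{aligned}\tag{14}$$

*Step 4: the bounds match.* The law of $z_i$ given $\mathcal G_+$ is $\mathbb E[\nu_i\mid\mathcal G_+]$, which is within $O(N^{-2})$ of $\nu_i$. By Lemma 2,
$$\begin{aligned}H(z\mid\mathcal H,X)&=H(z\mid\mathcal G_+)-I(z;X\mid\mathcal G_+)\\&\le\sum_i\mathbb EH(\nu_i)-\mathrm{TC}(\mathcal G_+)-\tfrac N4\mathbb E\|\Omega-\hat Q\|_F^2+o(N).\end{aligned}$$
Together with (12) and (14), this gives
$$\frac{\mathrm{TC}(\mathcal G_+)}N+\mathbb E\big[\max F_{\mathcal L}-F_{\mathcal L}(\hat Q)\big]+\mathbb ED(\nu_{i_1}\|\hat\nu_{i_1}^\varepsilon)\le-\log(1-\varepsilon)+o(1).$$
All three terms are nonnegative and $\varepsilon$ is arbitrary. Claims 1 and 2 follow, and $\nu_i-\hat\nu_i\to0$ in probability for $i\in\mathcal I$.

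Finally, let $f$ be Lipschitz and put $\bar f=\int f\,dT_{\hat Q}\mathcal L$. By (∗),
$$\mathbb E\Big(\frac1N\sum_if(\nu_i)-\bar f\Big)^2=\mathbb E\big(f(\hat\nu_{i_1})-\bar f\big)\big(f(\hat\nu_{i_2})-\bar f\big)+o(1)\to0.$$
The simplex is compact, so Claim 3 follows. ∎

**Remark 2.** Lemmas 2 and 3 also hold when $X$ consists of all $L$ layers. The anchors then disclose whole histories. The matrices $Q,\hat Q,\Omega$ become $L$-tuples, squared norms are summed over layers, and $T_Q$ uses all the observations (1). In the proofs, each column is treated with the $\Phi$, $m$ and $\Sigma$ of its own layer. The estimates in A.3 and in Steps 1 and 2 then add over layers. In Step 3, the vectors given by (F5) for different layers are conditionally independent. Step 4 is unchanged.

### A.5. Proof of Theorem 1

*Part 1.* Fix a scheme with $S=o(N^2)$, and choose $n$ as in Lemma 2. Let $\mathcal G_0$ contain its seed, the initial labels and the whole histories of its anchors. Then $\mathrm{TC}(\mathcal G_0)=0$, and $\mathcal L(\mathcal G_0)$ converges to the law $\mathcal L_0$ of $\pi(\cdot\mid\zeta(0))$.

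Define $\mathcal G_l=(\mathcal G_{l-1})_+$ by Lemma 3 with $\Pi=\Pi_l$, and let $\hat Q_l$ be the corresponding matrix. The lemma applies at each step because the layers are independent given $z$.

The variables $(\mathcal L(\mathcal G_l),\hat Q_l)_l$ take values in a compact space. By Lemma 3, every subsequential limit in distribution satisfies, almost surely,
$$Q_l\in\arg\max F_{\mathcal L_{l-1}},\qquad\mathcal L_l=T_{Q_l}\mathcal L_{l-1}.$$
These conditions say that $\mathbf Q\in\mathcal Q_{\rm greedy}$. The Bayes error given $\mathcal G_L$ is
$$\mathbb E\int\Big(1-\max_k\mu(\zeta(L)=k)\Big)\,d\mathcal L(\mathcal G_L)(\mu),$$
and along the subsequence it converges to $\mathbb Ee(\mathbf Q)$. The output of the scheme is $\mathcal G_L$-measurable, which proves the lower bound.

For the upper bound, let $\mathcal G_0$ contain only the initial labels, and take $\Pi$ empty and $n=\lceil\log^2N\rceil$. Then $\mathcal G_l$ is exactly the information held by Algorithm 1. Its error is the Bayes error given $\mathcal G_L$, up to $o(1)$.

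*Part 2.* Fix $B$. A batch of $J/B+O(1)$ items is itself a layer of our model, with $\xi$ and $\phi$ multiplied by $B^{-1/4}$. Rounding the batch size is harmless, since the proofs use only $NJ\delta^4\to1$. An item-wise scheme is a layer-wise scheme for these $BL$ layers, so Part 1 applies.

By Lemma 1, a greedy matrix for a batch equals $B^{-1/2}\Psi_l$, where $\Psi_l$ is evaluated after observing that batch. In terms of the original $\phi$, this is an observation with matrix $B^{-1}\Psi_l$. The accumulated matrices within layer $l$ therefore satisfy
$$Q^{(b)}=Q^{(b-1)}+B^{-1}\Psi_l(Q_1,\dots,Q_{l-1},Q^{(b)},0,\dots,0).$$
This is the implicit Euler scheme for (3). Since $\Psi_l$ is bounded and Lipschitz, every solution ends within $O(1/B)$ of $\mathbf Q_{\rm flow}$. Letting $B\to\infty$ proves the lower bound.

For Algorithm 2, we argue by induction over batches. Suppose the empirical law of $(\nu_i,z_i)$ converges in probability to $\mathcal L(d\mu)\mu(\zeta)$ for a deterministic $\mathcal L$. This holds initially with $\mathcal L_0$. Then $m^\top m/N$ and $m^\top\Phi/N$ have the same limit $\Psi$, namely the second moment matrix of the posterior mean under $\mathcal L$.

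The next batch is independent of $m$ given $z$, so (F5) applies with $v=m$ and $t=1/B$. The term linking the two chosen rows is $O_P(N^{-1/2})$ and can be ignored. A second moment computation, as at the end of A.4, gives the induction hypothesis with $T_{\Psi/B}\mathcal L$.

Algorithm 2 thus follows the explicit Euler scheme for (3). Its error converges to the corresponding Bayes error, regardless of how ties are broken, because $\zeta$ has conditional law $\mu$ in the limit. More precisely, the output is a measurable function of the table; for the algorithm as stated, ties are handled as follows. If the limit gives positive mass to ties, break them with an independent uniform perturbation of the class probabilities, of size tending to zero slowly. For each fixed perturbation size the conditional loss is a continuous function of $(\nu_i,z_i)$, and its limiting excess risk is at most that size. We adopt this tie-breaking rule. Rounding changes the iterates by $o(1)$. A diagonal choice of $B\to\infty$ completes the proof.

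*Part 3.* Apply Lemma 3 once to all layers, as in Remark 2, with $\Pi$ empty. For any $\log N\ll n\ll N$, every limit point of the Bayes error given $(\mathcal H,X)$ lies between the minimum and the maximum of $e$ on $\mathcal Q_{\rm joint}$. This proves the lower bound.

Let $G$ be the rounded Gram matrices, with precision $N^{-2}$. We show that $I(z;X\mid G)=o(N)$. For one column put $\tilde\Lambda_1=e^{g_{11}}/\mathbb E_0e^{g_{11}}$. By (F1),
$$D(\Lambda_1\|\tilde\Lambda_1)\le\mathbb E_0\big[(\Lambda_1-\tilde\Lambda_1)^2/\tilde\Lambda_1\big]=o(a^2).$$
Hence $D(P_{X\mid z}\|\tilde P_z)=o(N)$, where $\tilde P_z$ has density proportional to
$$\exp\sum_l\sum_{i'<i}\Gamma(z_i(l),z_{i'}(l))\,G_l(i,i').$$
Using the rounded matrices changes this log density by $O(1)$. The law of $X$ given $G$ under $\tilde P_z$ then does not depend on $z$. By the chain rule,
$$I(z;X\mid G)\le\mathbb ED(P_{X\mid z}\|\tilde P_z)=o(N).$$
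When the classes do not change, the same argument applies to the rounded sum $\sum_lG_l$.

Choose $n=o(N)$ with $n\gg I(z;X\mid G)+\log N$. Apply (6), for whole histories, with $U=X$ and with $V$ consisting of $G$ and the initial labels. By Pinsker's inequality, the Bayes errors given $(\mathcal H,G)$ and given $(\mathcal H,X)$ differ by $o(1)$. ∎

### A.6. Proof of Corollary 1

Here $\phi_{\pm1}=\pm\lambda^{1/4}$. An observation with matrix $Q_l$ has signal-to-noise ratio $s_l=\sqrt\lambda\,Q_l$. If $u_l$ is the mean squared posterior mean of $\zeta(l)$, Lemma 1 gives
$$\partial F/\partial s_l=\tfrac12(u_l-s_l/\lambda).\tag{15}$$

Suppose the other observations give log-odds $2\theta$ for $\zeta(l)$, where $\theta$ is random. Let $U(s)$ be the value of $u_l$ when $s_l=s$. The derivative of the minimum mean squared error is minus the expected squared posterior variance (Payaró and Palomar, 2009). A change of measure then gives
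$$U'(s)=e^{-s/2}\,\mathbb E\big[\operatorname{sech}(\theta)\operatorname{sech}^3(\theta+\sqrt s\,w)\big],\qquad(1-U)^2\le U'\le1.\tag{16}$$
The lower bound is Jensen's inequality.

Taking $\theta=0$ shows that $\varphi$ is strictly concave, with $\varphi'(0)=1$. The convolution of two even unimodal functions is largest at zero, so $U'\le\varphi'$. Also $U\ge\varphi$, because side information cannot increase the mean squared error. For $s>0$ we obtain
$$sU'(s)\le s\varphi'(s)<\varphi(s)\le U(s).$$
Thus $U(s)/s$ is strictly decreasing. By (15), each greedy maximizer is unique and is the largest solution of $s=\lambda U(s)$. This holds for all $r$ and $r_0$.

For $r=1$ and $r_0=0$, signal-to-noise ratios add, which gives the recursion for $\gamma_l$. In the joint problem, the $s_l$ are equal at a maximum by strict convexity of the quadratic penalty. Equation (15) then identifies their sum as $\gamma^*$. Theorem 1 gives both error formulas.

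If $\lambda\le1$, every $\gamma_l$ is zero, while $\gamma^*>0$ when $\lambda L>1$. If $\lambda>1$, the $\gamma_l$ increase strictly. For $L\ge2$ we then have $\gamma_L=\lambda\sum_l\varphi(\gamma_l)<\lambda L\varphi(\gamma_L)$, so $\gamma_L<\gamma^*$. ∎

### A.7. Proof of Corollary 2

The Bayes error of one subject lies between $(1-\sqrt{u_L})/2$ and $(1-u_L)/2$. We first show that $u_L\to0$ below each threshold, and that the error can be kept away from $1/2$ above it.

*Layer-wise schemes.* Evaluate $u_l$ using the observations up to layer $l$, and set $u_0=r_0^2/r^2$. In layer $l$ we have $U(0)=r^2u_{l-1}$ and $u_l=U(\lambda u_l)$. By (16),
$$r^2u_{l-1}+\lambda u_l(1-u_l)^2\le u_l\le r^2u_{l-1}+\lambda u_l.$$
If $\lambda<1-r^2$, then $u_l$ decays geometrically. If $\lambda>1-r^2$, define $u_*>0$ by $\lambda(1-u_*)^2=1-r^2$. Then $u_l\ge\min(u_{l-1},u_*)$ for all $l$.

*Item-wise schemes.* Along (3) we have $\dot u=\lambda uU'$. By (16),
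$$r^2u_{l-1}e^{\lambda(1-u_l)^2}\le u_l\le r^2e^\lambda u_{l-1}.$$
The same two conclusions follow with threshold $\log r^{-2}$.

*No constraint.* Evaluate $u_l$ at a joint maximizer using all observations, so that $s_l=\lambda u_l$. Two conditionally independent symmetric observations of a uniform sign, with posterior means $\pm\alpha$ and $\pm\beta$, together have mean squared posterior mean
$$\frac{\alpha^2+\beta^2-2\alpha^2\beta^2}{1-\alpha^2\beta^2}\le\alpha^2+\beta^2.$$
Apply this to the observations up to layer $l$ and those after it. Using $U'\le1$ along the chain in each direction gives
$$u_l\le r^{2(l-1)}+\lambda\sum_tr^{2|l-t|}u_t.$$
Note that $\sum_{k\in\mathbb Z}r^{2|k|}=1/\lambda_c$. If $\lambda<\lambda_c$, choose $\vartheta\in(1,r^{-2})$ with $\lambda\sum_kr^{2|k|}\vartheta^k<1$. Multiplying by $\vartheta^l$ and summing shows that $\sum_l\vartheta^lu_l$ is bounded uniformly in $L$. Hence $u_L\to0$.

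If $\lambda>\lambda_c$, keep only the last $L_0$ Gram matrices, where $\sum_{l,t\le L_0}r^{2|l-t|}>L_0/\lambda$, and ignore the initial labels. When all $s_l$ equal a small $s$, linear estimation gives $u_l\ge s\sum_tr^{2|l-t|}-O(s^2)$. By (15), zero is not a joint maximizer. Every nonzero $\mathbf Q$ has $e(\mathbf Q)<1/2$, so $\max_{\mathcal Q_{\rm joint}}e<1/2$ by compactness. For $L<L_0$, the initial labels already give an error bounded away from $1/2$.

Theorem 1 now proves the claims above the thresholds.

Below a threshold, let $L_N\to\infty$, fix $L_0$, and disclose every class in layer $L_N-L_0$. Given these classes and the seed, the earlier data are independent of the later classes and data. The state of the procedure at that time can therefore be simulated from free information. Theorem 1 applies to the last $L_0$ layers with $r_0=r$. Letting $N\to\infty$ and then $L_0\to\infty$ gives $\liminf\mathrm{err}\ge1/2$. The same bound for the procedure with reversed output gives $\mathrm{err}\to1/2$. ∎
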